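# Robustness Costs Dimension: A Sharp, Norm-Independent Law for Hidden Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Ma, Ge and Vosoughi proposed certifying robustness through the metric spaces formed by a network's hidden layers. They conjectured that finite Hausdorff dimension of these spaces puts robustness at odds with expressiveness. We determine this trade-off. Suppose a model must reproduce its input to error $\epsilon$ under all perturbations of size $r$, with data uniform on the unit ball of an arbitrary norm on $\mathbb R^n$. If the model has a continuously computed hidden layer of dimension at most $D$, we prove that its robust accuracy is at most
$$\mathbb P\big[\mathrm{Binomial}(n,p)\le D\big],\qquad p=\tfrac r\epsilon(1+r-\epsilon).$$
No bound on width, depth or Lipschitz constants is assumed, and the decoder is arbitrary. The formula is exactly optimal for $\ell_\infty$ whenever $(1+r)/\epsilon$ is an integer. Its threshold $D\asymp nr/\epsilon$ is also optimal for $\ell_2$. We extend the bound to smooth tasks under arbitrary densities and prove a counterpart for token substitutions. Geometrically, the theorem is an inequality of Brunn–Minkowski type for sets of small Urysohn width. The proof uses pure free resolutions from commutative algebra.

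## 1 Introduction

Most robustness certificates are tied to a particular norm and architecture. *Knowledge continuity* [1] was introduced to remove this dependence. It treats a hidden layer as an abstract metric space and measures how the loss varies over that space. The authors of [1] show that this kind of stability is compatible with universal approximation, using a layer of infinite Hausdorff dimension. They conjecture that finite dimension does not suffice.

Behind this conjecture lies a quantitative question:

> *How many dimensions must a hidden representation have for a model to be accurate and robust on **most** inputs?*

Two features make the question difficult. First, the representation is an arbitrary metric space. A one-dimensional space can have any number of well-separated branches, so counting bits or parameters gives no bound. Second, the guarantee is statistical. Classical topology shows that a continuous map to a lower-dimensional space has a large fiber, but the large fibers may carry almost none of the data.

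We show that a typical input is nevertheless *close* to a failure, and we determine how close. Our contributions are the following.

- We bound the robust accuracy of every $D$-dimensional representation by a binomial tail, in every norm (Thm. 4.1).
- We show that the bound is exact for $\ell_\infty$ and that its threshold is optimal for $\ell_2$ (Props. 4.3 and 4.4). For token substitutions, we determine the necessary dimension up to a constant factor (Thm. 4.5).
- We extend the bound to smooth tasks and general densities (Thm. 4.2). We also prove the conjecture of [1] once robustness itself is required (Cors. 4.6 and 4.7). Its literal wording fails for a degenerate reason, explained in Section 4.5.

## 2 Related Works

**Topological limits of representations.** Obstructions to continuous autoencoding are studied in [2, 3, 4]. These results bound the worst-case error from below. Kvalheim and Sontag [3] also show that, once the latent dimension reaches the dimension of the data, the failures can be confined to a set of arbitrarily small measure.

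The closest quantitative work we know is that of Lui, Ding, Huang and McCann [5], who apply waist inequalities [6] to Lipschitz maps into $\mathbb R^D$. Their average-case bounds cover $D=1$ and a restricted class of networks. They note that a general statement is blocked by examples of Alpert and Guth [7], in which most fibers are small. Moreover, the Gaussian waist inequality at scale $\epsilon$ becomes effective only for $D\lesssim n(r/\epsilon)^2$. Our bound covers all continuous encoders and all norms, and it reaches the correct threshold $nr/\epsilon$.

**Laws of robustness.** Bubeck and Sellke [8] relate the Lipschitz constant of an interpolating model to its number of parameters. Stable widths [9] control approximation by Lipschitz encoders and decoders through metric entropy. These arguments rely on covering numbers, which are unrestricted in our setting.

**Isoperimetry and algebra.** For $D=0$, Thm. 4.1 follows from the Brunn–Minkowski inequality. Arguments of this kind have been used for cycles in tori [10] and for rounding schemes [11]. The corresponding tool on the Hamming cube is Harper's inequality [12]. Our results extend such bounds from separated pieces to complexes of any dimension.

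The proof uses the pure resolutions of Eisenbud, Fløystad, Weyman and Schreyer [13, 14]. The use of truncated Euler characteristics to obtain inequalities is central to [13]. A different algebraic approach to large fibers, through cohomology rings, is due to Gromov [15]. We know of no earlier use of pure resolutions to bound widths or robust accuracy.

## 3 Preliminaries

**Notations.** We write $B$ for the closed unit ball of the norm in use, $|\cdot|$ for volume or cardinality, and
$$\Phi_{n,D}(p)=\sum_{j=0}^{D}\binom nj p^j(1-p)^{n-j}.$$
Chernoff's bound gives $\Phi_{n,D}(p)\le e^{-np/8}$ when $D\le np/2$. Also, $\Phi_{n,D}(p)\ge\frac12$ forces $D\ge\lfloor np\rfloor$.

**Dimension.** A compact metric space has *covering dimension* at most $D$ if every finite open cover has a finite open refinement in which each point lies in at most $D+1$ sets. By Szpilrajn's theorem, covering dimension never exceeds Hausdorff dimension [16, Ch. VII].

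## 4 The Dimension of Robust Representations

We first define the models and the notion of robustness. We then state the main bound, show that it is sharp, and return to knowledge continuity.

### 4.1 Defining Robust Representations

We isolate one layer of a metric decomposition in the sense of [1].

**Definition 1 (Model of Dimension $D$).** A model consists of a metric space $\mathcal Z$, an encoder $h:\mathcal X\to\mathcal Z$ and a decoder $g:\mathcal Z\to\mathcal Y$. It has *dimension at most $D$* if every compact subset of $\mathcal Z$ has covering dimension at most $D$.

We may always take $\mathcal Z=h(\mathcal X)$. The condition holds if this set has Hausdorff dimension less than $D+1$. Examples include a layer of $D$ neurons, and a layer of any width with at most $D$ nonzero activations per input.

**Definition 2 (Robust Accuracy).** Fix a target $f^*:\mathcal X\to\mathcal Y$. A point $x$ is *$(r,\epsilon)$-robust* if the restriction of $h$ to the closed $r$-ball around $x$ is continuous, and
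$$\|g(h(x'))-f^*(x')\|\le\epsilon\quad\text{for all $x'$ in this ball.}$$
Given a data distribution $\mu$, let $\mathrm{Acc}(r,\epsilon)$ be the supremum of $\mu(G)$ over measurable sets $G$ of robust points.

**Remark 1.** Continuity is automatic for networks built from affine maps, continuous activations and softmax attention. It cannot be omitted, since rounding to a fine grid is a zero-dimensional encoder. If the error is instead measured against the clean label $f^*(x)$, and $f^*$ is $1$-Lipschitz, our upper bounds on accuracy apply with $\epsilon+r$ in place of $\epsilon$.

### 4.2 Limits of Certification

Our main result concerns the *identity task*: $\mathcal X=\mathcal Y=(\mathbb R^n,\|\cdot\|)$ and $f^*(x)=x$.

**Theorem 4.1.** *Fix any norm on $\mathbb R^n$, an integer $0\le D<n$, and $0<r<\epsilon<R+r$. Let $\mu$ be uniform on $RB$. On the identity task, every model of dimension at most $D$ satisfies*
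$$\mathrm{Acc}(r,\epsilon)\le\Phi_{n,D}(p),\qquad p=\frac r\epsilon\Big(1-\frac{\epsilon-r}{R}\Big).\tag{4.1}$$

*Proof outline.* We construct a chain complex whose generators in degree $j$ are balls of a prescribed radius $d_j$. The boundary of a generator involves only balls inside it. The radii are nearly $0$ up to degree $D$, equal to $r$ in degree $D+1$, and slightly larger than $\epsilon$ thereafter. A pure free resolution makes this complex exact in positive degrees on every lattice ball.

Consider a cycle of degree $D+1$ made of robust balls. The $D$-dimensional representation allows us to fill it using only generators that fit inside balls of radius about $\epsilon$. No generator of degree $D+2$ fits, so the cycle is zero. The boundaries of robust balls are therefore linearly independent, and computing the rank of the boundary map gives (4.1). The full proof is in Appendix A. ∎

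The theorem bounds true robust accuracy, so it limits every sound certification method. It also has a purely geometric reading. Suppose $G\subset RB$ is measurable and $G+rB$ maps continuously to a $D$-dimensional polyhedron, with each fiber inside a ball of radius $\epsilon$. Then $|G|\le\Phi_{n,D}(p)\,|RB|$.

At small scales, neither the uniform distribution nor the identity task is essential. For a $C^1$ map $f^*$ between finite-dimensional normed spaces, define
$$s_m(x)=\max_{\dim V=m}\ \min_{v\in V,\ \|v\|=1}\|(f^*)'(x)v\|.$$
For Euclidean norms, these are the singular values of the Jacobian.

**Theorem 4.2.** *Let $f^*$ be $C^1$ on $\mathbb R^n$, let $\mu$ have any density, and fix $\kappa>0$. For any sequence of models of dimension at most $D<n$ and any positive $\epsilon_j\to0$,*
$$\limsup_j\mathrm{Acc}_j(\kappa\epsilon_j,\epsilon_j)\le\mathbb E_{x\sim\mu}\min_{D<m\le n}\Phi_{m,D}\big(\min\{1,\kappa s_m(x)/2\}\big).$$
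*For the identity task and $\kappa<1$, the right side can be replaced by $\Phi_{n,D}(\kappa)$.*

The proof, in Appendix B, applies Thm. 4.1 to small slices.

### 4.3 Expressiveness

The bound (4.1) cannot be improved as a statement about all norms.

**Proposition 4.3.** *In Thm. 4.1, take the $\ell_\infty$ norm and suppose $(R+r)/\epsilon$ is an integer. The supremum of $\mathrm{Acc}(r,\epsilon)$ over models of Hausdorff dimension at most $D$ equals $\Phi_{n,D}(p)$. The same value is approached by globally Lipschitz encoders whose images have Hausdorff dimension at most $D+1$.*

In the Euclidean case, the threshold is attained by a sparse code that carries a certificate in the representation space.

**Proposition 4.4.** *There is an absolute constant $C$ with the following property. Let $\mu$ be any distribution on Euclidean $\mathbb R^n$, let $1\le D\le n$, and let $\epsilon\ge Cnr/D$. There are a $1$-Lipschitz map $h:\mathbb R^n\to\ell_2$, with at most $D$ nonzero coordinates at each input, and a Borel decoder $g$ such that*
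$$\mathbb P_{x\sim\mu}\big[\ \|g(z)-x\|\le\epsilon-r\ \text{ whenever }\|z-h(x)\|\le r\ \big]\ge1-2^{-D}.$$
*In particular, $\mathrm{Acc}(r,\epsilon)\ge1-2^{-D}$ on the identity task.*

Both constructions are in Appendix C. Consider uniform data on the Euclidean ball $RB$, with $r<\epsilon\le R/2$ and $nr/\epsilon\ge2$. Then ***the least dimension that permits robust accuracy $1/2$ is $\Theta(nr/\epsilon)$.***

### 4.4 Discrete Domains

A finite set of hidden states has dimension zero. However, a model with a linear embedding layer is also defined on mixtures of tokens. Certificates based on convex relaxation, or on a Lipschitz bound over such mixtures, cover the convex hull of the allowed substitutions.

We therefore take $\mathcal X=[0,1]^n$, measure inputs and outputs in $\ell_1$, and let $\mu$ be uniform on $\{0,1\}^n$. For integer $r$, the $r$-ball in $\mathcal X$ around a vertex is exactly the convex hull of its Hamming ball.

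**Theorem 4.5.** *There is an absolute constant $c>0$ such that the following holds for the identity task in this setting. If $1\le r\le cn$ is an integer and $\epsilon\le cn$, every model of dimension at most $r/4$ has $\mathrm{Acc}(r,\epsilon)\le2^{-r}$. If $\epsilon\ge r$, some model of dimension at most $3r$ has $\mathrm{Acc}(r,\epsilon)=1$.*

The proof in Appendix D uses the same chain complex as Thm. 4.1.

### 4.5 Connections to Knowledge Continuity

The conjecture in [1, Sec. 4.4] says that layers of finite Hausdorff dimension cannot achieve both vanishing error and vanishing average volatility. Read literally, it is false. An exact model has zero loss and hence zero volatility, and on $\mathbb R^n$ it factors measurably through an interval. Once robustness is required, the predicted obstruction holds.

**Corollary 4.6.** *Consider the identity task on $\ell_\infty$, with independent coordinates uniform on $[-1,1]$ and the product $\sigma$-algebra. For all $0<r<\epsilon\le1$, every model whose hidden space has finite Hausdorff dimension has $\mathrm{Acc}(r,\epsilon)=0$.*

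*Proof.* Condition on all but the first $n$ coordinates, and project the output onto those $n$ coordinates. Thm. 4.1 and Fubini's theorem give $\mathrm{Acc}\le\Phi_{n,D}(p)$, where $D$ and $p>0$ do not depend on $n$. Let $n\to\infty$. ∎

There is also a finite-dimensional statement about volatility itself. Put $\mathcal L(x)=\|g(h(x))-x\|$. Let $\bar\sigma(x)$ be the least $\Lambda\in[0,\infty]$ such that
$$|\mathcal L(x')-\mathcal L(x)|\le\Lambda\, d_{\mathcal Z}(h(x),h(x'))\quad\text{for all }x'.$$
This is the volatility of [1] with an adversarial $x'$ in place of a random one. We fix the scale of the metric by requiring $h$ to be $1$-Lipschitz.

**Corollary 4.7.** *In the setting of Thm. 4.1, take models of dimension at most $D$ with $1$-Lipschitz encoders and $\mathbb E\mathcal L_j\to0$. For every $\Lambda>1$, with $\mu$ read as inner measure,*
$$\limsup_j\mu\{\bar\sigma_j\le\Lambda\}\le\Phi_{n,D}(1/\Lambda).$$

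*Proof.* A point with $\mathcal L_j\le\eta$ and $\bar\sigma_j\le\Lambda$ is $(r,\eta+\Lambda r)$-robust. Apply Thm. 4.1 and Markov's inequality. Then let $j\to\infty$, $\eta\to0$ and $r\to0$, in this order. ∎

Thus, for $1\le D\ll n$, accurate models have adversarial volatility $\Omega(n/D)$ at most inputs.

## 5 Practical Applications

**Width cannot replace active units.** The $D$-sparse vectors have dimension at most $D$, whatever the size of the dictionary. As an example, take $n=10^4$, $\epsilon=R/10$ and $r=\epsilon/10$, so that $np=910$. In every norm, a continuous sparse autoencoder with at most $455$ active units has robust accuracy below $e^{-113}$ on the uniform ball.

**Hard selection places most inputs near a jump or an error.** Top-$k$ selection and vector quantization give discontinuous encoders. Below the threshold, Thm. 4.1 shows that most inputs lie within distance $r$ of either a large error or a discontinuity of the code.

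**Low-dimensional layers can be ruled out before training.** Suppose $h$ is $L$-Lipschitz. A certificate that bounds the loss by $\epsilon$ on all inputs within representation distance $\delta$ of $x$ makes $x$ a $(\delta/L,\epsilon)$-robust point. Our theorems therefore limit the fraction of inputs that can receive such a certificate.

## 6 Conclusion

For uniform data on a ball, robust reconstruction requires a hidden representation of dimension at least about $nr/\epsilon$, in every norm. A binomial tail bounds the robust accuracy below this threshold, and it is optimal for the cube. The same mechanism applies to smooth tasks and to token substitutions. Limitations are discussed in Appendix E.

## References

[1] A. Sun, C. Ma, K. Ge, S. Vosoughi. Achieving domain-independent certified robustness via knowledge continuity. *NeurIPS*, 2024. arXiv:2411.01644.

[2] J. Batson, C. G. Haaf, Y. Kahn, D. A. Roberts. Topological obstructions to autoencoding. *JHEP*, 2021.

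[3] M. D. Kvalheim, E. D. Sontag. Why should autoencoders work? *TMLR*, 2024.

[4] M. D. Kvalheim, E. D. Sontag. Autoencoding dynamics: topological limitations and capabilities. arXiv:2511.04807.

[5] K. Y. C. Lui, G. W. Ding, R. Huang, R. J. McCann. Dimensionality reduction has quantifiable imperfections: two geometric bounds. *NeurIPS*, 2018.

[6] M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.

[7] H. Alpert, L. Guth. A family of maps with many small fibers. *J. Topol. Anal.*, 2015.

[8] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

[9] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.

[10] N. Alon, O. N. Feldheim. The Brunn–Minkowski inequality and nontrivial cycles in the discrete torus. *SIAM J. Discrete Math.*, 2010.

[11] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. Preprint, 2023.

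[12] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, 1966.

[13] D. Eisenbud, F.-O. Schreyer. Betti numbers of graded modules and cohomology of vector bundles. *J. Amer. Math. Soc.*, 2009.

[14] D. Eisenbud, G. Fløystad, J. Weyman. The existence of equivariant pure free resolutions. *Ann. Inst. Fourier*, 2011.

[15] M. Gromov. Singularities, expanders and topology of maps. Part 2. *GAFA*, 2010.

[16] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton, 1941.

[17] J. Herzog, M. Kühl. On the Betti numbers of finite pure and linear resolutions. *Comm. Algebra*, 1984.

[18] M. Hochster. Rings of invariants of tori, Cohen–Macaulay rings generated by monomials, and polytopes. *Ann. of Math.*, 1972.

[19] W. Bruns, J. Herzog. *Cohen–Macaulay Rings*. Cambridge, revised edition, 1998.

[20] H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

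[21] G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

[22] M. Fickus, D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra Appl.*, 2012.

[23] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

## A Proof of the Dimension Bound

### A.1 Technical Lemmas

Let $P\subset\mathbb R^n$ be an origin-symmetric polytope with integer vertices that contains the standard basis vectors. Its norm satisfies $\|\cdot\|_P\le\|\cdot\|_1$. Fix integers $0\le d_0<\dots<d_{n+1}$. We use three published results.

**Ehrhart's theorem** [19, Sec. 6.3]. For integers $t\ge0$, the count $E(t)=|tP\cap\mathbb Z^n|$ is a polynomial of degree $n$ with leading coefficient $|P|$.

**Hochster's theorem** [18; 19, Sec. 6.3]. Let $\mathcal R_t$ be the space of complex Laurent polynomials with exponents in $tP$. The graded ring $\mathcal R=\bigoplus_{t\ge0}\mathcal R_t$ is Cohen–Macaulay of dimension $n+1$.

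Since $P$ has integer vertices, $\mathcal R$ is finite over the subalgebra generated by $\mathcal R_1$. Noether normalization then gives a polynomial subring $\mathcal S=\mathbb C[\theta_0,\dots,\theta_n]$, with $\theta_i\in\mathcal R_1$, over which $\mathcal R$ is finite. By the Cohen–Macaulay property, $\mathcal R$ is a free $\mathcal S$-module.

**Existence of pure resolutions** [13, Thm. 0.1; 14]. There is a complex of graded free modules
$$0\to\mathcal S(-d_{n+1})^{\beta_{n+1}}\to\dots\to\mathcal S(-d_1)^{\beta_1}\to\mathcal S(-d_0)^{\beta_0}$$
that is exact in all positive homological degrees. Its ranks satisfy the Herzog–Kühl formula [17]
$$\beta_j=\beta\prod_{i\ne j}|d_i-d_j|^{-1}\quad\text{for some }\beta>0.\tag{A.1}$$
Divided differences of order $n+1$ annihilate polynomials of degree at most $n$. Hence
$$\sum_{j=0}^{n+1}(-1)^j\beta_j\,q(d_j)=0\quad\text{whenever }\deg q\le n.\tag{A.2}$$

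The $j$th differential is a matrix with entries in $\mathcal R_{d_j-d_{j-1}}$. Let these matrices act on the spaces $C_j=\mathbb C[\mathbb Z^n]^{\beta_j}$ of vectors of Laurent polynomials. This gives a complex $(C,\partial)$.

The monomial basis of $C_j$ has $\beta_j$ *generators* centered at each $y\in\mathbb Z^n$. We give such a generator $e$ the *support* $S_e=y+d_jP$. If $e'$ occurs in $\partial e$, its center lies in $y+(d_j-d_{j-1})P$, so $S_{e'}\subset S_e$. For any $V\subset\mathbb R^n$, the generators supported in $V$ therefore span a subcomplex $C(V)$.

**Lemma A.1.** *For $c\in\mathbb Z^n$ and an integer $t\ge0$, the complex $C(c+tP)$ is exact in positive degrees. Its $j$th term has dimension $\beta_jE(t-d_j)$ if $d_j\le t$, and is zero otherwise.*

*Proof.* We have $y+d_jP\subset c+tP$ exactly when $\|y-c\|_P\le t-d_j$. Up to translation, the complex is thus the degree-$t$ part of the pure resolution tensored with $\mathcal R$. Tensoring with a free module preserves exactness. ∎

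We also need open balls. Since $P$ is rational, there is a positive integer $q_0$ with $\|y\|_P\in q_0^{-1}\mathbb Z$ for all $y\in\mathbb Z^n$. Put
$$V(c,t)=\{x:\|x-c\|_P<t+1/q_0\}.$$
Then $C(V(c,t))=C(c+tP)$ for integer $c$ and $t$.

**Lemma A.2.** *Let $S$ be a closed $P$-ball and $V$ an open $P$-ball of strictly larger radius. Then $S\setminus V$ is empty or contractible.*

*Proof.* This is clear if $S$ is a point. Otherwise, move the origin to the center of homothety, so that $V=\lambda\operatorname{int}S$ with $\lambda>1$. If $0\in\operatorname{int}S$, then $S\subset V$. Assume therefore that $0\notin\operatorname{int}S$.

Write $S=\{x:\langle n_i,x\rangle\ge b_i\text{ for all }i\}$ with finitely many constraints. For $x\in S$, let
$$\alpha(x)=\min\{u\in[0,1]:ux\in S\}=\max\big(\{0\}\cup\{b_i/\langle n_i,x\rangle:b_i>0\}\big).$$
This function is continuous. Sliding $x$ to $\alpha(x)x$ is a deformation retraction of $S$ onto a set $F$.

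The set $F$ misses $V$. Indeed, $\alpha(x)x/\lambda\in\operatorname{int}S$ would contradict either the minimality of $\alpha(x)$ or the assumption $0\notin\operatorname{int}S$.

The deformation also preserves $S\setminus V$. To see this, suppose $x\in S$ and $ux\in V$ with $u\in[0,1]$. Then $ux/\lambda\in\operatorname{int}S$. Since $u/\lambda\le1/\lambda<1$, convexity gives $x/\lambda\in\operatorname{int}S$, that is, $x\in V$.

Hence $S\setminus V\simeq F\simeq S$. ∎

### A.2 Robust Balls Have Independent Boundaries

**Proposition A.3.** *Let $0\le D<n$, and put $k=D+1$ and $a=d_k$. Let $b\ge a$ and $w\ge0$ be integers such that every point of $(a+b+1)P$ is within $\ell_1$-distance $w$ of $\mathbb Z^n$, and*
$$d_{k+1}>b+7w+2.$$
*Let $A\subset\mathbb Z^n$ be finite and put $U=A+aP$. Suppose $h$ is a continuous map from $U$ to a metric space, $h(U)$ has covering dimension at most $D$, and each fiber of $h$ lies in a translate of $bP$.*

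*Then $\partial$ is injective on the span of the degree-$k$ generators centered in $A$.*

*Proof.* **Step 1: nested balls indexed by a $D$-dimensional complex.** Since $U$ is compact, each point of $h(U)$ has a neighborhood whose preimage lies in a translate of $(b+1)P$. Average the centers of these translates with a partition of unity. This gives a continuous map $\gamma:h(U)\to\mathbb R^n$ with
$$\|x-\gamma(h(x))\|_P\le b+1\qquad(x\in U).$$

Choose a finite cover of $h(U)$ by nonempty open sets $N_v$, of multiplicity at most $k$, such that each $\gamma(N_v)$ has $\ell_\infty$-diameter less than $1/4$. Let $c_v\in\mathbb Z^n$ be obtained by rounding some point of $\gamma(N_v)$ to nearest integers. The nerve $\mathcal N$ of this cover has dimension at most $D$.

For a nonempty face $\sigma\in\mathcal N$, define, with coordinatewise minima and maxima,
$$c_\sigma=\min_{v\in\sigma}c_v,\qquad s_\sigma=\big\|\max_{v\in\sigma}c_v-c_\sigma\big\|_1,\qquad t_\sigma=b+7w+2-s_\sigma,\qquad V_\sigma=V(c_\sigma,t_\sigma).$$
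If $\sigma'\subset\sigma$, then $\|c_\sigma-c_{\sigma'}\|_1\le s_\sigma-s_{\sigma'}=t_{\sigma'}-t_\sigma$. Therefore
$$V_\sigma\subset V_{\sigma'}\quad\text{for }\sigma'\subset\sigma.\tag{A.3}$$

Suppose $h(x)\in\bigcap_{v\in\sigma}N_v$. Put $u=\gamma(h(x))$ and $\eta_i=\operatorname{dist}(u_i,\mathbb Z)$. Since $u\in A+(a+b+1)P$, we have $\sum_i\eta_i\le w$. Also, $|c_{v,i}-u_i|<3/4$ for every $v\in\sigma$. There are two cases.

- If $\eta_i\le1/4$, all the $c_{v,i}$ equal the integer nearest to $u_i$.
- If $\eta_i>1/4$, they differ from one another by at most $1<4\eta_i$, and from $u_i$ by at most $3\eta_i$.

Hence $s_\sigma\le4w$ and $\|c_\sigma-u\|_1\le3w$. It follows that $\|x-c_\sigma\|_P\le b+1+3w\le t_\sigma-1$, so
$$x+P\subset V_\sigma\quad\text{whenever }h(x)\in\bigcap_{v\in\sigma}N_v.\tag{A.4}$$
We also obtain $a<t_\sigma<d_{k+1}$. Thus $C(V_\sigma)$ has no generators above degree $k$. By Lemma A.1, it is exact in positive degrees.

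**Step 2: cutting generators into small pieces.** Take a large polytope $\Omega$ containing $U$ and all the $V_\sigma$. Let $C'$ be the part of $C(\Omega)$ in degrees at most $k$. It is a finite-dimensional subcomplex containing every $C(V_\sigma)$.

By the Lebesgue number lemma, there is $\lambda\in(0,1]$ such that, for each $x\in U$, the set $h(U\cap(x+\lambda P))$ lies in a single $N_v$. Triangulate $\Omega$ with simplices of $P$-diameter at most $\lambda$, so that every support $S_e$ from $C'$ and every $\Omega\setminus V_\sigma$ is a subcomplex. We regard simplices as relatively open.

Let $\mathsf C^*(S_e)$ be the simplicial cochain complex of $S_e$ over $\mathbb C$, with coboundary $\delta$. Define
$$K=\bigoplus_e e\otimes\mathsf C^*(S_e),$$
where $e$ runs over the generators of $C'$. The basis element $e\otimes\tau^*$ has degree $\deg e-\dim\tau$. If $\partial e=\sum m_{e'}e'$, set
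$$\partial(e\otimes\alpha)=\sum m_{e'}\,e'\otimes\alpha|_{S_{e'}}+(-1)^{\deg e}\,e\otimes\delta\alpha.$$
This makes $K$ a chain complex, and
$$K_{k+1}=0.\tag{A.5}$$
The map $\iota(e)=e\otimes1$, where $1$ is the constant $0$-cochain, is an injective chain map $C'\to K$.

Let $O$ be a union of simplices that is open in $\Omega$. The elements $e\otimes\tau^*$ with $\tau\subset O$ span a subcomplex $K(O)$.

We claim that $\iota:C(V_\sigma)\to K(V_\sigma)$ induces an isomorphism in homology. Filter both complexes by $\deg e$. In the associated graded complex of $K(V_\sigma)$, the generator $e$ contributes the relative cochains $\mathsf C^*(S_e,S_e\setminus V_\sigma)$. If $S_e\subset V_\sigma$, their cohomology is spanned by $1$. Otherwise it vanishes by Lemma A.2, since $S_e$ has radius at most $a<t_\sigma$. So $\iota$ is a homology isomorphism on the associated graded complexes, which proves the claim. Consequently,
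$$H_j(K(V_\sigma))=0\qquad(j\ge1).\tag{A.6}$$

**Step 3: gluing.** Color each vertex $x\in U$ of the triangulation with an index $v$ such that $h(U\cap(x+\lambda P))\subset N_v$. Let $\operatorname{col}(\tau)$ be the set of colors on the vertices of a simplex $\tau$.

If $x$ is a colored vertex of $\tau$, then $h(x)\in N_v$ for every $v\in\operatorname{col}(\tau)$. So $\operatorname{col}(\tau)$ is a face of $\mathcal N$. By (A.4), $\tau\subset V_\sigma$ for every nonempty $\sigma\subset\operatorname{col}(\tau)$.

Let $O_\sigma$ be the union of the simplices with $\operatorname{col}(\tau)\supset\sigma$, and let $O$ be the union of those with $\operatorname{col}(\tau)\ne\emptyset$. These sets are open in $\Omega$, with $O_\sigma\subset V_\sigma$ and $U\subset O$.

Write $\mathsf C_*(\mathcal N)$ for the simplicial chains of the nerve. By (A.3), and the same nesting for the $O_\sigma$, we have subcomplexes
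$$W'=\bigoplus_{\sigma}K(O_\sigma)\otimes\sigma\ \subset\ W=\bigoplus_{\sigma}K(V_\sigma)\otimes\sigma\ \subset\ K\otimes\mathsf C_*(\mathcal N).$$
The augmentation of $\mathsf C_*(\mathcal N)$ gives a chain map $\pi:W\to K$. We need two facts.

1. *The map $\pi:W'\to K(O)$ is a homology isomorphism.* Filter by the degree in $K$. Over each basis element $e\otimes\tau^*$, the associated graded map is the augmentation of the full simplex on $\operatorname{col}(\tau)$. This is a homology isomorphism.
2. *$H_k(W)=0$.* Filter by $\dim\sigma$. The contribution of $\sigma$ in total degree $k$ is $H_{k-\dim\sigma}(K(V_\sigma))$. It vanishes by (A.6), because $\dim\sigma\le k-1$.

Now let $z$ be a cycle in the span of the degree-$k$ generators centered in $A$. Then $\iota z$ is a cycle of $K(O)$. By the first fact, it is homologous to $\pi z'$ for a cycle $z'$ of $W'$. By the second, $z'$ is a boundary in $W$. Hence $\iota z$ is a boundary in $K$. By (A.5), $\iota z=0$, and so $z=0$. ∎

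**Corollary A.4.** *In Prop. A.3, suppose also that $A\subset\ell P$ for an integer $\ell\ge0$.*

*(i) We have $\beta_k|A|\le\beta_{k-1}E(\ell+d_k-d_{k-1})$.*

*(ii) If $\ell+a\ge d_{n+1}$, then $|A|\le I(a)$. Here $I$ is the polynomial of degree at most $n$ with $I(d_j)=E(\ell+a-d_j)$ for $j<k$ and $I(d_j)=0$ for $j>k$.*

*Proof.* By Prop. A.3, $\beta_k|A|$ is at most the rank of the $k$th differential of $C((\ell+a)P)$. Bounding this rank by the dimension of the target gives (i).

For (ii), put $v(s)=E(\ell+a-s)$. By Lemma A.1, the rank equals $\sum_{j\ge k}(-1)^{j-k}\beta_jv(d_j)$. Applying (A.2) to $v-I$ shows that this sum is $\beta_kI(d_k)$. ∎

### A.3 Proof of Theorem 4.1

Let $G\subset RB$ be a measurable set of robust points.

**Reduction to a polytope.** Given $\eta>0$, choose a symmetric rational polytope $Q$ with $Q\subset B\subset(1+\eta)Q$. In the norm of $Q$, the points of $G$ are $(r,(1+\eta)\epsilon)$-robust and lie in the ball of radius $(1+\eta)R$. Since $|Q|\le|B|$ and the bound is continuous in its parameters, it suffices to treat rational polytopes. After rescaling coordinates, we may assume $B=P$ as in Section A.1.

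**Passing to a lattice.** For a large integer $N$ and $\xi\in[0,1)^n$, let
$$A_\xi=\{y\in\mathbb Z^n:(y+\xi)/N\in G\}.$$
Then $\int|A_\xi|\,d\xi=N^n|G|$. Put
$$a=\lfloor rN\rfloor,\qquad b=\lceil\epsilon N\rceil,\qquad \ell=\lceil RN\rceil+n,\qquad w=n,$$
and choose the degrees
$$d_j=j\quad(j\le D),\qquad d_{D+1}=a,\qquad d_{D+1+i}=b+7n+2+i\quad(1\le i\le n-D).$$
For large $N$, these are strictly increasing and $\ell+a\ge d_{n+1}$. Also, $A_\xi\subset\ell P$.

The map $u\mapsto h((u+\xi)/N)$ is continuous on each of the finitely many closed balls forming $A_\xi+aP$. It is therefore continuous on their union, and its compact image has covering dimension at most $D$. Its fiber over $z$ lies in $Ng(z)-\xi+bP$. Cor. A.4(ii) now gives
$$N^n|G|\le I_N(a),$$
where the interpolating polynomial $I_N$ does not depend on $\xi$.

**Taking the limit.** Put $J_N(s)=N^{-n}I_N(Ns)$ and $v_N(s)=N^{-n}E(\ell+a-Ns)$. The coefficients of $v_N$ converge to those of $v(s)=|P|(R+r-s)^n$. The polynomial $J_N$ has degree at most $n$ and is determined by
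$$J_N\equiv v_N\ \bmod\prod_{j\le D}(s-d_j/N),\qquad J_N\equiv0\ \bmod\prod_{j>D+1}(s-d_j/N).$$
The moduli converge to the coprime polynomials $s^{D+1}$ and $(s-\epsilon)^{n-D}$. By the Chinese remainder theorem, the limiting linear system is nonsingular. So $J_N$ converges to its unique solution $J$.

To identify $J$, write $R+r-s=X(s)+Y(s)$, where
$$X(s)=(R+r-\epsilon)\frac s\epsilon,\qquad Y(s)=(R+r)\Big(1-\frac s\epsilon\Big).$$
In the binomial expansion of $(X+Y)^n$, the terms $X^jY^{n-j}$ with $j>D$ are divisible by $s^{D+1}$. The remaining terms are divisible by $(s-\epsilon)^{n-D}$. Therefore
$$J=|P|\sum_{j\le D}\binom njX^jY^{n-j}.$$
Finally, $X(r)=Rp$ and $Y(r)=R(1-p)$. Hence $|G|\le J(r)=|RP|\,\Phi_{n,D}(p)$. ∎

## B Proof for General Tasks and Distributions

*Proof of Thm. 4.2.* Put $r_j=\kappa\epsilon_j$. Choose Borel sets $G_j$ of robust points whose measures are within $1/j$ of the accuracies. Pass to a subsequence that realizes the limit superior and along which $\mathbf 1_{G_j}\to\theta$ weak-$*$ in $L^\infty(\mathbb R^n)$. Since $\mu$ has a density, $\mu(G_j)\to\int\theta\,d\mu$. It suffices to bound $\theta$ at each of its Lebesgue points $x$.

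Fix $m>D$. There is nothing to prove if $s_m(x)=0$. Otherwise, take $0<q<\min\{1,\kappa s_m(x)/2\}$. Since $f^*$ is $C^1$, there are an $m$-dimensional subspace $V$ and a convex neighborhood of $x$ on which
$$\|f^*(u)-f^*(u')\|\ge\frac{2q}{\kappa}\|u-u'\|\quad\text{whenever }u-u'\in V.$$
Choose a complement $V'$ of $V$. For small $\delta>0$, consider the window
$$W_\delta=x+\delta(B\cap V)+\delta(B\cap V').$$

Fix an affine slice parallel to $V$. Within the slice, let $U$ be the union of the $r_j$-balls around its points of $G_j\cap W_\delta$. Two points of $U$ with the same code have targets at distance at most $2\epsilon_j$. For large $j$, they are therefore at distance at most $r_j/q$.

Decode each code to any point of its fiber in $U$. The points of $G_j\cap W_\delta$ in the slice are then $(r_j,r_j/q)$-robust for the identity task on the slice. Thm. 4.1 requires no regularity of the decoder. Applied with $R=\delta$, it bounds their relative volume by $\Phi_{m,D}(q)+o(1)$, uniformly over slices.

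By Fubini's theorem and weak-$*$ convergence, the average of $\theta$ over $W_\delta$ is at most $\Phi_{m,D}(q)$. Let $\delta\to0$, let $q$ increase to its upper limit, and minimize over $m$.

For the identity task, apply Thm. 4.1 directly on $x+\delta B$ with the original decoder. This gives $\theta(x)\le\Phi_{n,D}(\kappa)$. ∎

## C Proof of Expressiveness

*Proof of Prop. 4.3.* Divide $[-R-r,R+r]$ into $N=(R+r)/\epsilon$ intervals of length $2\epsilon$. Fix a small $\eta>0$. Let $\phi$ send each point to the midpoint of its interval, except within distance $\eta$ of the $N-1$ interior endpoints, where it interpolates linearly. Then $|\phi(u)-u|\le\epsilon$ on $[-R-r,R+r]$. Extend $\phi$ by constants to $\mathbb R$, and put $H(x)=(\phi(x_i))_i$.

Let $\Sigma$ be the set of vectors with at most $D$ coordinates that are not midpoints. It is a finite union of $D$-dimensional affine spaces. Set $h=H$ on $H^{-1}(\Sigma)$, and let $h$ take a fixed value in $\Sigma$ elsewhere. Let $g$ be the inclusion.

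Let $G_\eta\subset RB$ consist of the points with at most $D$ coordinates at distance less than $r+2\eta$ from an interior endpoint. Then $H(G_\eta+(r+\eta)B)\subset\Sigma$, so every point of $G_\eta$ is robust. As $\eta\to0$, the probability that a given coordinate is this close to an endpoint tends to $(N-1)r/R=p$. Thus $\mu(G_\eta)\to\Phi_{n,D}(p)$. Thm. 4.1 gives the reverse inequality.

For a globally Lipschitz encoder, use $\chi H$. Here $\chi$ is a Lipschitz cutoff equal to $1$ on $G_\eta+rB$ and to $0$ outside $G_\eta+(r+\eta)B$. The image lies in the cone over $\Sigma$, which has Hausdorff dimension at most $D+1$. ∎

*Proof of Prop. 4.4.* The construction combines product quantization [20], random ball partitions [21] and erasure-robust frames [22].

**A redundant linear map.** Let $m=\lceil100n/D\rceil$ and $M=mD$. Take a standard Gaussian $M\times n$ matrix, and divide its rows into $D$ blocks of size $m$.

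For a standard Gaussian $M'\times n$ matrix with $M'\ge n$, each of the bounds
$$s_{\max}\le\sqrt{M'}+3\sqrt n,\qquad s_{\min}\ge\sqrt{M'}-3\sqrt n$$
on the extreme singular values fails with probability at most $e^{-2n}$ [23, Thm. II.13]. We have $(2^D+1)e^{-2n}<1$. So some realization has norm at most $1.3\sqrt M$, while every union of at least $D/2$ blocks has least singular value at least $0.4\sqrt M$. Rescaling gives $L=(L_1,\dots,L_D)$ with
$$\|L\|\le1,\qquad\sum_{i\in J}\|L_ix\|^2\ge\|x\|^2/16\quad\text{whenever }|J|\ge D/2.\tag{C.1}$$

**Random partitions.** Put $s=6r/\sqrt D$ and $\rho=2^9ms$. Take a unit-rate Poisson process on $\mathbb R^m\times[0,\infty)$, regarding the second coordinate as time. Assign each $u\in\mathbb R^m$ to the earliest center within distance $\rho$. This gives countably many cells, each of diameter at most $2\rho$.

The $s$-ball around $u$ lies in one cell if the earliest center within distance $\rho+s$ of $u$ is within distance $\rho-s$. This event has probability
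$$\Big(\frac{\rho-s}{\rho+s}\Big)^m\ge1-2^{-8}.$$

Use independent partitions $(Q_{ij})_j$ for $i=1,\dots,D$, and define
$$h(x)_{ij}=\operatorname{dist}(L_ix,\mathbb R^m\setminus Q_{ij}).$$
Each block has at most one nonzero entry. For two points in different cells, the distances to the complements of their cells sum to at most the distance between the points. Together with $\|L\|\le1$, this shows that $h$ is $1$-Lipschitz.

Call $x$ *good* if at least $3D/4$ of its blocks have an entry of size at least $s$. A fixed $x$ fails to be good with probability at most $2^D2^{-8D/4}=2^{-D}$. Fix partitions for which the good set has $\mu$-measure at least $1-2^{-D}$.

**Decoding.** Suppose $x$ is good and $\|h(x')-h(x)\|\le3r$. Among the blocks where $h(x)$ has an entry of size at least $s$, at most $9r^2/s^2=D/4$ can change cell. So $L_ix$ and $L_ix'$ share a cell for at least $D/2$ indices. By (C.1),
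$$\|x-x'\|\le8\rho\sqrt D=3\cdot2^{13}mr.$$
Let $g(z)$ be the first point $x'$ in a fixed enumeration of $\mathbb Q^n$ with $\|h(x')-z\|<2r$, or $0$ if there is none. This map is Borel. If $x$ is good and $\|z-h(x)\|\le r$, such an $x'$ exists and satisfies the last display. Since $m\le101n/D$, the proposition follows. ∎

## D Proof for Discrete Domains

*Proof of Thm. 4.5.* **The construction.** Apply $\phi(t)=\min\{1,\max\{0,3t-1\}\}$ to each coordinate, and let $g$ be the inclusion. Within distance $r$ of a vertex, at most $3r$ output coordinates are fractional. Since $|\phi(t)-t|\le\min\{t,1-t\}$, the error there is at most $r$. Send all other inputs to $0$. The image lies in the $3r$-skeleton of the cube.

**Embedding a lattice ball.** For the bound on accuracy, let $D\le r/4$. Put $u=\lceil\epsilon\rceil+r$ and $m=1040u$, and note that $u\le3cn$. Let $P$ be the $\ell_1$ unit ball in $\mathbb R^m$. Its Ehrhart polynomial is
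$$E(t)=\sum_{j=0}^m2^j\binom mj\binom tj.$$
Thus $Y=2mP\cap\mathbb Z^m$ has at most $2^{4m}$ points, and $E(t+1)\le2E(t)$ for integers $t\ge2m$.

Give each pair $(i,j)\in\{1,\dots,m\}\times\mathbb Z$ an independent uniform label $\omega(i,j)\in\{1,\dots,n\}$. For $\xi\in\{0,1\}^n$, define $\psi_\xi:\mathbb R^m\to[0,1]^n$ by
$$\psi_\xi(y)_q=\operatorname{dist}\Big(\xi_q+\sum_{i=1}^m\int_0^{y_i}\mathbf 1\{\omega(i,\lfloor t\rfloor)=q\}\,dt,\ 2\mathbb Z\Big).$$
This map is $1$-Lipschitz for $\ell_1$ and sends lattice points to vertices.

Take $y,y'\in Y$ at distance $s>4u$. The distance between their images is the number of labels that occur an odd number of times among $s$ independent draws. It does not depend on $\xi$. If it is at most $s/2$, then at least $s/4$ draws repeat an earlier label. Since $s\le4m$, for small $c$ this has probability at most
$$2^s(s/n)^{s/4}\le(64m/n)^u.$$
If $c$ is small enough, then $2^{8m}(64m/n)^u<1$. We can therefore fix labels such that, for all $y,y'\in Y$ and all $\xi$,
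$$\|\psi_\xi(y)-\psi_\xi(y')\|_1\le2u\quad\Longrightarrow\quad\|y-y'\|_1\le4u.\tag{D.1}$$

For uniform $\xi$, each $\psi_\xi(y)$ with $y\in Y$ is a uniform vertex. Hence we can fix $\xi$ such that
$$A=\{y\in Y:\psi_\xi(y)\text{ is robust}\}$$
has at least $\mathrm{Acc}(r,\epsilon)\,E(2m)$ elements.

**Applying the lattice bound.** The map $h\circ\psi_\xi$ is continuous on $A+rP$. Suppose two points of this set share a code, and let $y,y'\in A$ be within distance $r$ of them. Then
$$\|\psi_\xi(y)-\psi_\xi(y')\|_1\le2r+2\epsilon\le2u.$$
By (D.1), every fiber has diameter at most $4u+2r\le6u$.

Apply Cor. A.4(i) in dimension $m$, with $a=r$, $b=6u$, $w=8u$ and $\ell=2m$. Note that $b+7w+2\le64u$. Put $\Delta=\lceil r/2\rceil$ and use the degrees
$$d_j=j\ \ (j<D),\qquad d_D=r-\Delta,\qquad d_{D+1}=r,\qquad d_{D+1+i}=r+64u+i\ \ (1\le i\le m-D).$$
By (A.1),
$$\frac{\beta_D}{\beta_{D+1}}=\prod_{j<D}\frac{r-j}{r-\Delta-j}\ \prod_{i=1}^{m-D}\frac{64u+i}{64u+\Delta+i}.$$
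Each factor of the first product is at most $4$, so that product is at most $4^D\le2^\Delta$. The second product telescopes to
$$\prod_{i=1}^{\Delta}\frac{64u+i}{64u+m-D+i}\le\Big(\frac{65u}{m}\Big)^\Delta=16^{-\Delta}.$$
Since $E(2m+\Delta)\le2^\Delta E(2m)$, we conclude that
$$\mathrm{Acc}(r,\epsilon)\le2^\Delta\cdot16^{-\Delta}\cdot2^\Delta\le2^{-r}.\qquad∎$$

## E Limitations

The dimension cost concerns tasks whose outputs retain many degrees of freedom, such as reconstruction and high-rank regression. It does not apply to classification with well-separated classes, where a star with one branch per class is already a robust one-dimensional representation.

Thm. 4.1 holds for every norm, but we prove matching constructions only for $\ell_\infty$ and $\ell_2$. We do not know whether dimension $O(1+nr/\epsilon)$ suffices in every norm. Thm. 4.2 is asymptotic in the scale, and we do not claim that it is sharp for every task. Thm. 4.5 concerns certificates that cover the convex hull of the substitutions, and its constant $c$ is very small.
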